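# A SHARP TEMPERATURE THRESHOLD FOR LOSSLESS POLICY SHARING IN ENTROPY-REGULARIZED SAFE MULTI-AGENT REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study when homogeneous agents can share one policy in safe multi-agent reinforcement learning (MARL), where a team maximizes its average return plus $\alpha$ times the entropy of its joint policy under a cost budget. Sharing has been claimed to be lossless for every $\alpha>0$. We disprove this claim and determine the temperature at which it can be restored. For $N$ indistinguishable agents with $A$ actions, discount factor $\gamma$ and optimal multiplier $\lambda$, the critical temperature is $(1+\lambda)/((1-\gamma)\beta_c)$. Here $\beta_c$ is of order $N/A+\log N$ for all $N,A\ge2$, and $\beta_c\sim\log N+\max\{N/A,(\log N)/(e-1)\}$ when both are large. Above this temperature, one coin flip between two shared policies is safe and earns at least as much as every safe product policy. Below it, this fails in some game. No concavity, Lipschitz or mean-field assumption is needed. Without the coin, in common-state games with a safe policy at bounded relative entropy from uniform, a single shared policy is optimal outside a set of budgets of measure $O(1/N)$. This order is also sharp.

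## 1 INTRODUCTION

Cooperative MARL algorithms often train one policy for a whole team of homogeneous agents. In decentralized training, this allows agents to average their actor parameters over a sparse network. Such a consensus step confines the limit of learning to shared policies, so it is justified only when that class contains a good solution.

Chen et al. (2022) introduced homogeneous Markov games (MGs) to provide this justification. Anonymous (2025) added a safety constraint and an entropy regularizer. Theorem 1 of that paper, on which its primal-dual actor-critic algorithm is built, asserts that sharing preserves the optimal return and its cost at every temperature. Its proof infers the symmetry of an optimal policy from the symmetry of the problem. However, symmetry only permutes the set of optima, and the assertion is false. Moreover, for three or more agents its hypotheses admit only single-state games. It therefore remains to decide when sharing is lossless.

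**Contributions.** We show that the entropy regularizer itself makes sharing lossless, at a temperature that vanishes as the team grows. Our results are as follows:

- In a model that strictly contains that of Anonymous (2025), we establish an exact temperature threshold for lossless and safe sharing (Theorem 1).
- We determine this threshold up to absolute constants for all team and action-space sizes, and with its leading constant when both are large (Theorem 2). It is of order $1/N$ for a fixed action space and $O(1/\log N)$ uniformly over finite action spaces.
- For common-state games, we recover the original single-policy conclusion outside a small set of budgets (Theorem 3), whose order in $N$ is optimal (Proposition 1).

**Related Work.** Results on policy sharing fall into two groups. The first shows that it can hurt. Kuba et al. (2022) give a game with an exponentially large ratio between unrestricted and shared returns. Emmons et al. (2022) show that, in nondegenerate unregularized teams, mixed symmetric optima are not even locally optimal among asymmetric profiles. The second group gives guarantees. Symmetric policies are optimal in exchangeable teams that are convex in policies (Sanjari & Yüksel, 2019), and approximately optimal in large mean-field teams (Sanjari et al., 2024). Closest to our work, Forkel et al. (2025) prove that an entropy-regularized policy gradient flow has a unique, equivariant limit above some finite, game-dependent temperature. Their flow omits future entropy, and they show that the corresponding statement for the maximum-entropy objective can fail when earlier actions change the choices available later. We treat that objective with a fixed action set and a constraint, and obtain matching bounds on the threshold.

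Our analysis borrows several tools. Product policies can have a duality gap (Alatur et al., 2023), which we handle by the classical device of mixing two Lagrangian maximizers (Beutler & Ross, 1985). Theorem 3 uses a quantitative form of the almost-everywhere calmness argument of Clarke (1976). The comparison of independent draws with i.i.d. draws from their average was developed by Ehm (1991), Roos (2010), and Han & Niles-Weed (2024). The centered case of Lemma 1 is due to this line of work, and its proof follows the last paper. We obtain the leading constant by combining it with a truncation and the Poisson approximation of Le Cam (1960).

**Notations.** Let $\mathcal A$ be a set of $A\ge2$ local actions and $u$ the uniform distribution on it. A product law on $\mathcal A^m$ is written $p=(p_1,\dots,p_m)$. Let $\bar p=\frac1m\sum_ip_i$, and let $q^m$ be the i.i.d. law with marginal $q$. We write
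$$D(p)=\sum_i\mathrm{KL}(p_i\|u)=m\log A-\mathcal H(p),$$
where $\mathcal H$ is entropy. A permutation $M$ acts on lists by reordering the agents. Logarithms are natural.

## 2 SAFE MARL WITH SHARED POLICIES

### 2.1 Homogeneous Constrained Markov Game

**Definition 1.** A finite constrained MG with $N$ agents is *homogeneous* if:

(i) Every agent has action set $\mathcal A$. A state $s=(x_0,x_1,\dots,x_N)$ consists of an environment state $x_0$ and local states $x_i\in\mathcal X$. The state space $\mathcal S$ is closed under permutations of the local states.

(ii) The transition function satisfies $P(Ms'|Ms,Ma)=P(s'|s,a)$. The team-average reward $\bar R$ and cost $\bar C$ take values in $[0,1]$ and are invariant under $(s,a)\mapsto(Ms,Ma)$.

(iii) The observation $o_i(s)$ consists of $x_0$, $x_i$ and the multiset $\{x_1,\dots,x_N\}$.

A *cohort* of $s$ is a maximal set of agents with the same local state. The game is *common-state* if every state has a single cohort. Up to scaling, Definition 1 includes every game of Anonymous (2025), and for $N\ge3$ those games are all common-state (Appendix A.1).

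### 2.2 Problem Formulation

Let $\Pi$ be the set of stationary product policies, in which each agent may use its index and the full state. A policy is *shared* if $\pi_i(\cdot|s)=q(\cdot|o_i(s))$ for one map $q$. Fix an initial distribution, $\gamma\in[0,1)$ and $\alpha>0$. Let $d^\pi$ be the normalized discounted visitation measure, and call $s$ *visited* if $d^\pi(s)>0$. The problem is
$$v(b)=\max_{\pi\in\Pi}\ J^r(\pi)\quad\text{s.t.}\quad J^c(\pi)\le b,\tag{1}$$
where
$$J^r(\pi)=\mathbb E_{s\sim d^\pi,a\sim\pi(s)}[\bar R(s,a)+\alpha\mathcal H(\pi(s))],\qquad J^c(\pi)=\mathbb E_{s\sim d^\pi,a\sim\pi(s)}[\bar C(s,a)].$$
A *mixture* selects a policy by a public coin before the episode starts. Its return and cost are the corresponding averages.

Define $L(\pi,\lambda)=J^r(\pi)-\lambda(J^c(\pi)-b)$ for $\lambda\ge0$. Let $f_d(\lambda)$ and $f_d^{\rm sh}(\lambda)$ be its maxima over $\Pi$ and over shared policies. Both are convex, and $f_d\ge v(b)$.

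Write $\mathcal D(\pi)=\mathbb E_{s\sim d^\pi}D(\pi(s))$. If some shared policy $\pi_0$ has $J^c(\pi_0)\le b-\xi$ with $\xi>0$, then both dual functions have minimizers, and each minimizer satisfies
$$\lambda\le(1+\alpha\mathcal D(\pi_0))/\xi.\tag{2}$$
Indeed, both functions are at least $\alpha N\log A-\alpha\mathcal D(\pi_0)+\lambda\xi$, and both are at most $1+\alpha N\log A$ at $\lambda=0$.

**Proposition 1.** *There is $c>0$ with the following property. For every sufficiently large $N$, there are a single-state game with $A=2$ and an interval of budgets of length $c/N$ on which no shared policy solves (1), for any $\alpha>0$ and $\gamma$. On this interval, one shared policy $\pi_0$ with $\mathcal D(\pi_0)\le36$ is safe with margin $1/3$.*

The proof is in Appendix A.2. Thus Theorem 1 of Anonymous (2025) fails at every temperature, even under strict feasibility. We give two remedies: allowing a coin, and excluding a few budgets.

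## 3 THE CRITICAL TEMPERATURE FOR POLICY SHARING

For a symmetric function $f$ on $\mathcal A^m$, let $F_f(p)=\mathbb E_pf-D(p)$. For $m\ge2$, let $\beta_c(m,A)$ be the infimum of those $\beta$ for which some symmetric $f:\mathcal A^m\to[0,\beta]$ has a maximizer of $F_f$ over product laws that is not i.i.d. Set $\beta_c(1,A)=\infty$, and define
$$\beta(\lambda)=\frac{1+\lambda}{\alpha(1-\gamma)}.$$

**Theorem 1.** *(i) In a homogeneous constrained MG, suppose that $\lambda^*$ minimizes $f_d$ and that $\beta(\lambda^*)<\beta_c(m,A)$ for every cohort size $m$ occurring in $\mathcal S$. Then:*

- *every maximizer of $L(\cdot,\lambda^*)$ gives the same action distribution to all members of a cohort at each visited state;*
- *some mixture of two shared policies has $J^c\le b$ and $J^r=f_d(\lambda^*)\ge v(b)$;*
- *if the game is common-state and $v(b)=f_d(\lambda^*)$, every solution of (1) is shared on its visited states.*

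*(ii) Conversely, let $N,A\ge2$, $\lambda\ge0$ and $\beta(\lambda)>\beta_c(N,A)$. There are a common-state game with three states and a budget $b$ such that $\lambda$ minimizes $f_d$ and $v(b)=f_d(\lambda)$, but no safe mixture of shared policies attains $v(b)$.*

The proof is in Appendix B. For single-state games, both parts hold with $(1+\lambda)/\alpha$ in place of $\beta(\lambda)$. The main difficulty is to evaluate the threshold. Put
$$K(m,A)=\frac{m/A+\log m}{11},\qquad \Theta(m,A)=\log m+\max\Big\{\frac mA,\frac{\log m}{e-1}\Big\}.$$

**Theorem 2.** *For all $m,A\ge2$,*
$$K(m,A)\le\beta_c(m,A)\le8\,(m/A+\log m).$$
*Moreover, $\beta_c(m,A)/\Theta(m,A)\to1$ as $\min\{m,A\}\to\infty$.*

The proof is in Appendix C. In a common-state game, Theorem 1(i) therefore applies whenever
$$\alpha>\frac{11(1+\lambda^*)}{(1-\gamma)(N/A+\log N)}.$$
With bounded multipliers, any fixed temperature suffices for a large enough team, however many actions there are.

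The formula for $\Theta$ identifies the cheapest way to break symmetry: one agent takes a rare action that all others avoid. Specializing costs about $\log m$ nats, and avoidance costs about $m/A$. To beat uniform play, the gain $\beta$ must pay for both. An i.i.d. team can also pay for avoidance and produce exactly one volunteer with probability about $1/e$, so $(1-1/e)\beta$ must exceed $\log m$ as well. Theorem 2 shows that no other construction is asymptotically cheaper.

In games with local states, small cohorts may be possible but rare. They then cost little.

**Proposition 2.** *Let $\lambda^\circ$ minimize $f_d^{\rm sh}$. Let $\delta$ be the largest $d^\pi$-mass, over shared $\pi$, of the states that have a cohort of size $m$ with $\beta_c(m,A)\le\beta(\lambda^\circ)$. Then some safe mixture of two shared policies has*
$$J^r\ge v(b)-(1+\lambda^\circ)\delta/(1-\gamma).$$

The proof is also in Appendix B. For example, suppose that at every step, including the first, the local states are conditionally independent given the past and take each value in $\mathcal X$ with probability at least $\kappa$. If $\beta(\lambda^\circ)<\kappa N/(22A)$, only cohorts smaller than $\kappa N/2$ contribute to $\delta$. The Chernoff bound gives $\delta\le|\mathcal X|e^{-\kappa N/8}$, so the loss from sharing is exponentially small in $N$.

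## 4 ANALYSIS OF A SINGLE SHARED POLICY

By (2) and Theorem 2, the games in Proposition 1 satisfy the hypothesis of Theorem 1(i) for fixed $\alpha,\gamma$ and large $N$. Hence the coin cannot always be removed. It can be removed for most budgets, without any assumption on the duality gap.

**Theorem 3.** *Consider a common-state game with $\alpha(1-\gamma)^2K(N,A)>1$, and let $\pi_0\in\Pi$. There is a set of budgets of Lebesgue measure at most*
$$\frac{1+\alpha\mathcal D(\pi_0)}{\alpha(1-\gamma)^2K(N,A)-1}$$
*such that, for every $b\ge J^c(\pi_0)$ outside it, every solution $\pi^*$ of (1) agrees on its visited states with a shared policy $\pi^{\rm sh}$. In particular, $J^r(\pi^{\rm sh})=J^r(\pi^*)$ and $J^c(\pi^{\rm sh})=J^c(\pi^*)\le b$.*

The proof is in Appendix D. For fixed $A,\alpha,\gamma$ and bounded $\mathcal D(\pi_0)$, the exceptional set has measure $O(1/N)$. Proposition 1 attains this order.

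## 5 CONCLUSION

We have replaced an unconditional claim about policy sharing with a sharp temperature threshold, and have quantified the further obstruction caused by a safety constraint. The results concern the optimum of the regularized problem and make no claim that a particular algorithm reaches it. The leading constant of $\beta_c(m,A)$ for bounded $A$, and the best dependence on $A$ and $\gamma$ in Theorem 3, remain open.

## A APPENDIX FOR THE HOMOGENEOUS CONSTRAINED MG

### A.1 The Observation Condition

Anonymous (2025) takes $\mathcal S=\mathcal X^N$ and requires observations to be both bijective and permutation preserving. Let $N\ge3$, and let $M$ exchange two agents other than $i$. Then $o_i(Ms)=o_i(s)$, so bijectivity gives $Ms=s$ for every $s$. Hence $|\mathcal X|=1$. For $N=2$, sharing in that model means $\pi_1(\cdot|Ms)=\pi_2(\cdot|s)$ for the transposition $M$, as it does in ours. A single-state game with a common symmetric reward and cost satisfies both definitions.

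### A.2 Proof of Proposition 1

Take $\mathcal A=\{-1,1\}$, $S=\sum_ja_j$ and $\omega=1/(2\sqrt N)$. Every agent has reward zero and cost $(2+\cos\omega S-\cos2\omega S)/4$. Problem (1) then minimizes $D$ subject to the budget. If agent $j$ has mean action $\mu_j$, then
$$\mathbb E e^{\mathrm ik\omega S}=\prod_j(\cos k\omega+\mathrm i\mu_j\sin k\omega),\qquad \tfrac12\sum_j\mu_j^2\le D\le\sum_j\mu_j^2.\tag{3}$$

Let $g_N(t)$ be the cost of the shared policy with $\mu_j=2t/\sqrt N$. By (3), $g_N$ is an even polynomial, and it converges locally uniformly on $\mathbb C$ to
$$g(t)=\tfrac14\big(2+e^{-1/8}\cos t-e^{-1/2}\cos2t\big).$$
The derivatives converge as well, and $g''(0)>0$. Thus there is $t_0\in(0,1)$ such that $g_N(t)\ge g_N(0)$ for $|t|\le t_0$ and all large $N$. Every shared policy with cost below $g_N(0)$ therefore has $D>2t_0^2$.

Now take $\mu_1=-\mu_2=t_0$ and all other means zero. This policy has $D\le2t_0^2$. The product in (3) equals $\cos^N(k\omega)(1+t_0^2\tan^2k\omega)$, so its cost is
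$$g_N(0)-\frac{t_0^2\,(g''(0)+o(1))}{4N}.$$
With $c=t_0^2g''(0)/8$, it is safe and beats every safe shared policy for $b\in[g_N(0)-c/N,\,g_N(0))$.

Finally, the shared policy with $t=3$ has $D\le36$, and $g(0)-g(3)>0.4$ gives the margin. ∎

## B PROOFS OF THEOREM 1 AND PROPOSITION 2

**Lagrangian analysis.** Fix $\lambda\ge0$ and consider the $\gamma$-contraction
$$(\mathcal TV)(s)=\max_{p\text{ product}}\Big\{\mathbb E_{a\sim p}\big[\bar R(s,a)-\lambda\bar C(s,a)+\gamma\,\mathbb E[V(s')|s,a]\big]-\alpha D(p)\Big\}.$$
It preserves the set of permutation-invariant functions with values in $[-\lambda,1]/(1-\gamma)$. The upper bound uses $D\ge0$, and the lower bound uses $p=u^N$. Its fixed point $V$ therefore lies in this set. The function $Q=\bar R-\lambda\bar C+\gamma PV$ takes values in the same interval and satisfies $Q(Ms,Ma)=Q(s,a)$.

Let $G(s,p)=V(s)-\mathbb E_pQ(s,\cdot)+\alpha D(p)$, so that $\min_pG(s,p)=0$. Telescoping along a trajectory gives
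$$f_d(\lambda)-L(\pi,\lambda)=\sum_sd^\pi(s)\,G(s,\pi(s)).\tag{4}$$

Call $s$ *good* if $\beta(\lambda)<\beta_c(m,A)$ for all its cohort sizes $m$. Let $s$ be good and $G(s,p)=0$. Fix a cohort and average $Q(s,\cdot)/\alpha$ over the actions of the other agents. The result $f$ is symmetric, with range in an interval of length $\beta(\lambda)$. The factors of $p$ on this cohort maximize $F_f$, so they are equal by the definition of $\beta_c$.

Choose one state $s$ from each permutation orbit. Take a zero $p$ of $G(s,\cdot)$ if $s$ is good, and $p=u^N$ otherwise. Since $p$ is constant on cohorts, the rule $\pi(Ms)=Mp$ is well defined. It is shared because $o_i$ determines the orbit and the agent's local state. As $G(s,u^N)\le(1+\lambda)/(1-\gamma)$, (4) gives
$$0\le f_d(\lambda)-f_d^{\rm sh}(\lambda)\le\frac{1+\lambda}{1-\gamma}\,d^\pi(\{s\text{ not good}\}).\tag{5}$$

**Constraint satisfaction.** Let $\lambda^\circ$ minimize $f_d^{\rm sh}$. If $\pi$ is a shared maximizer at $\lambda$, then
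$$f_d^{\rm sh}(\lambda^\circ)\le f_d^{\rm sh}(\lambda)\le f_d^{\rm sh}(\lambda^\circ)-(\lambda-\lambda^\circ)(J^c(\pi)-b).$$
Letting $\lambda\downarrow\lambda^\circ$ and using compactness, we obtain a shared maximizer $\pi^-$ at $\lambda^\circ$ with $J^c(\pi^-)\le b$. If $\lambda^\circ=0$, use $\pi^-$ alone. Otherwise, letting $\lambda\uparrow\lambda^\circ$ gives a shared maximizer $\pi^+$ with $J^c(\pi^+)\ge b$, and we mix the two to have cost $b$. In both cases the return is $f_d^{\rm sh}(\lambda^\circ)$. Together with (5) and $f_d\ge v(b)$, this proves Proposition 2.

Under the hypothesis of Theorem 1(i), every state is good for all $\lambda$ near $\lambda^*$. By (5), the two dual functions agree there. By convexity, $\lambda^*$ minimizes $f_d^{\rm sh}$, which gives the required mixture. The assertion about cohorts follows from (4). If $v(b)=f_d(\lambda^*)$, every solution $\pi^*$ of (1) has $L(\pi^*,\lambda^*)\ge J^r(\pi^*)=f_d(\lambda^*)$. It thus maximizes $L(\cdot,\lambda^*)$, which gives the last assertion.

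**The converse.** Let $\beta=\beta(\lambda)>\beta_c(N,A)$. Choose a symmetric $f_0$ with values in $[0,\beta')$, $\beta'<\beta$, such that $F_{f_0}$ has a maximizer $p$ that is not i.i.d. With $e_a$ denoting the unit vectors of $\mathbb R^{\mathcal A}$, set
$$h(a)=-\sum_{i\ne j}\langle e_{a_i}-\bar p,\ e_{a_j}-\bar p\rangle.$$
Then $\mathbb E_ph=\sum_i\|p_i-\bar p\|_2^2>0$, whereas $\mathbb E_{q^N}h=-N(N-1)\|q-\bar p\|_2^2\le0$. For small $\eta>0$, the function $f=f_0+\eta(h-\min h)$ takes values in $[0,\beta]$, and no i.i.d. law maximizes $F_f$.

Let $g=f/\beta$. At the initial state $s_0$, the reward is $g(a)$ and the cost is $1-g(a)$. With probability $g(a)$ the game moves to an absorbing state with reward 1 and cost 0. Otherwise it moves to one with reward 0 and cost 1. Uniform play is optimal in the absorbing states, and with that choice
$$L(\pi,\lambda)=\alpha(1-\gamma)F_f(\pi(s_0))+\text{const}.$$
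Thus no shared policy maximizes $L(\cdot,\lambda)$.

The maximizers do not depend on $b$. Take one, $\pi^*$, and set $b=J^c(\pi^*)$. Then $v(b)\ge J^r(\pi^*)=f_d(\lambda)$, so equality holds and $\lambda$ minimizes $f_d$. Every safe mixture of shared policies has return at most $f_d^{\rm sh}(\lambda)<v(b)$.

In a single-state game, $Q$ has range of length at most $1+\lambda$, and the converse uses reward $g$ and cost $1-g$ at that state. This removes the factor $1-\gamma$ from both parts. ∎

## C PROOF OF THEOREM 2

For product laws $p,p'$, let $\tau(p,p')$ be the total variation distance between the laws of their action histograms. Equivalently, it is the distance between their symmetrizations. For symmetric $f$ with values in $[0,\beta]$,
$$|\mathbb E_pf-\mathbb E_{p'}f|\le\beta\,\tau(p,p').\tag{6}$$
Write $\tau(p)=\tau(p,\bar p^m)$ and
$$I(p)=\sum_i\mathrm{KL}(p_i\|\bar p)=D(p)-D(\bar p^m).$$
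Let $\psi(r)=r\log r-r+1\ge0$, so that $\mathrm{KL}(q\|y)=\sum_ay(a)\psi(q(a)/y(a))$.

### C.1 Comparison with I.I.D. Actions

**Lemma 1.** *Let $y$ be a distribution with $p_i\ll y$, and put $\phi_i=p_i/y-1$. With norms in $L^2(y)$, let $T=\frac1m\sum_i\|\phi_i\|^2$ and $U=\|\sum_i\phi_i\|/\sqrt m$. Then $\tau(p,y^m)\le2T$ if $U=0$, and $\tau(p,y^m)\le4T+5U$ in general.*

*Proof.* First let $U=0$. The density of the symmetrization of $p$ with respect to $y^m$ is $\sum_{E\subseteq\{1,\dots,m\}}g_E$, where
$$g_E(a)=\frac{(m-|E|)!}{m!}\sum_{\sigma:E\hookrightarrow\{1,\dots,m\}}\ \prod_{j\in E}\phi_{\sigma(j)}(a_j).$$
These terms are orthogonal, since each $\phi_i$ has mean zero.

Let $Z$ be a centered circular complex Gaussian vector with $\mathbb EZ_i\bar Z_j=\langle\phi_i,\phi_j\rangle$. Let $e_k$ be the $k$-th elementary symmetric polynomial. Expanding the squares and applying Wick's formula gives
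$$\sum_{|E|=k}\|g_E\|^2=\frac{\mathbb E|e_k(Z)|^2}{k!\binom mk}.$$
Here $e_1(Z)=\sum_iZ_i=0$ almost surely. Put $Y=\frac1m\sum_i|Z_i|^2$. The AM–GM inequality gives $\prod_i|1+zZ_i|^2\le(1+|z|^2Y)^m$. Cauchy's coefficient estimate, optimized over $|z|$, yields
$$|e_k(Z)|^2\le\frac{m^m\,Y^k}{k^k(m-k)^{m-k}}\le\binom mk\frac{e^kk!}{k^k}Y^k\le e\sqrt k\binom mkY^k.$$
The middle step holds because consecutive terms of $j^j/j!$ have ratio at most $e$.

Minkowski's inequality gives $\mathbb EY^k\le k!\,T^k$. The $\chi^2$-divergence is therefore at most $e\sum_{k\ge2}\sqrt k\,T^k$, which is at most $16T^2$ for $T\le1/2$. Hence $\tau\le\frac12\sqrt{\chi^2}\le2T$. This bound is trivial for $T>1/2$.

In general, apply the centered case with $\bar p$ in place of $y$. Its parameter is
$$T'=\sum_a\sum_i\frac{(p_i(a)-\bar p(a))^2}{m\bar p(a)}.$$
The actions with $\bar p(a)\ge y(a)/2$ contribute at most $2T$. Any other action contributes at most $m\bar p(a)\le my(a)/2$. These other actions have $y$-mass at most $4\|\bar p/y-1\|^2=4U^2/m$. Thus $T'\le2T+2U^2$.

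Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give $\tau(\bar p^m,y^m)\le U$. The total is at most $4T+4U^2+U$, which proves the claim for $U\le1$. The claim is trivial for $U>1$. ∎

**Lemma 2.** *If $B>1$ and $p_i\le B\bar p$ for all $i$, then*
$$\tau(p)\le\frac{4B}{m\log B}\,I(p).\tag{7}$$
*If $p$ is not i.i.d., some $p'\in\{u^m,\bar p^m\}$ satisfies $D(p)-D(p')>0$ and $D(p)-D(p')\ge K(m,A)\,\tau(p,p')$.*

*Proof.* The ratio $\psi(r)/(r-1)^2=\int_0^1\frac{1-t}{1+t(r-1)}\,dt$ decreases in $r$. Also $\psi(B)\ge\frac12(B-1)\log B$, because $\log B\ge2(B-1)/(B+1)$. Hence $(r-1)^2\le2B\psi(r)/\log B$ on $[0,B]$, and Lemma 1 gives (7).

We may always take $B=m$, which gives $I(p)\ge\frac{\log m}4\tau(p)$. If $D(p)>m/(7A)$, then $p'=u^m$ achieves the constant $m/(7A)$. Otherwise, every action satisfies
$$\frac mA\psi(A\bar p(a))\le D(\bar p^m)\le D(p)\le\frac m{7A}.$$
Since $\psi(1/2)>1/7$, this forces $\bar p(a)>1/(2A)$. Then (7) with $B=2A$ gives $I(p)\ge\frac m{7A}\tau(p)$.

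In all cases, one of the two choices achieves $\max\{\frac{\log m}4,\frac m{7A}\}\ge K(m,A)$. Both strictly decrease $D$ when $p$ is not i.i.d. ∎

The leading constant requires a finer estimate. Below, $\ell=\log m$.

**Lemma 3.** *Let $m$ be sufficiently large and $I(p)\le\ell^2$. There are measures $0\le h_i\le p_i$, with masses $\varepsilon_i$, such that $\bar p(\operatorname{supp}h_i)=O(\ell^2/m)$ and*
$$\tau(p)\le\Big(1-e^{-\max_i\varepsilon_i}+O\Big(\frac{\log\ell}{\ell}\Big)\Big)\frac{I(p)}{\ell}.$$
*All implied constants are absolute.*

*Proof.* **Truncation.** Write $I=I(p)$ and $\Lambda=m/\ell^2$. For each action $a$, choose a solution of
$$t(a)=\frac1m\sum_i\min\{p_i(a),\Lambda t(a)\}$$
as follows. If at most $m/\Lambda$ agents have $p_i(a)>0$, take $t(a)=0$. Otherwise the right side, as a function of $t(a)$, is continuous and bounded with slope greater than one at zero, and we take a positive solution. Put $l_i=\min\{p_i,\Lambda t\}$, $h_i=p_i-l_i$ and $\varepsilon=\sum_i\varepsilon_i$. Then $\bar p=t+\bar h$.

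Let $k$ be the number of agents with $h_i(a)>0$. In both cases $k\le m/\Lambda$. These agents put total mass
$$w=m\bar h(a)+k\Lambda t(a)\ge k\Lambda\bar p(a)$$
on $a$. If $k>0$, Jensen's inequality and $\psi(r)\ge r(\log r-1)$ show that $a$ contributes at least $w(\log\Lambda-1)\ge m\bar h(a)(\log\Lambda-1)$ to $I$. Summing over actions gives
$$\varepsilon\le\frac{I}{\log\Lambda-1}=\Big(1+O\Big(\frac{\log\ell}\ell\Big)\Big)\frac I\ell\le2\ell.\tag{8}$$
On the support of $h_i$ we have $l_i=\Lambda t$. Hence $\bar p(\operatorname{supp}h_i)\le1/\Lambda+\varepsilon/m=O(\ell^2/m)$.

Define the distributions $y=t/(1-\varepsilon/m)$ and $\rho_i=(1-\varepsilon_i)y+h_i$. Then $l_i\le\Lambda y$ and $\bar\rho=\bar p$. We compare both $\bar p^m$ and $p$ with $\rho$.

**The truncated mass.** Under both $\rho$ and $\bar p^m$, the histogram is obtained by drawing counts $k_i$, taking $k_i$ samples from $h_i/\varepsilon_i$, and taking the remaining samples from $y$. Under $\rho$ the counts are independent Bernoulli$(\varepsilon_i)$ variables. Under $\bar p^m$ they come from $m$ multinomial trials with cell probabilities $\varepsilon_i/m$.

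Compare both with independent Poisson$(\varepsilon_i)$ counts. Bernoulli$(z)$ and Poisson$(z)$ are at distance $z(1-e^{-z})\le z^2$. The multinomial and Poisson counts have the same conditional law given their totals, and the totals are at distance at most $\varepsilon^2/m$. Therefore
$$\tau(\rho,\bar p^m)\le\varepsilon\,(1-e^{-\max_i\varepsilon_i})+\varepsilon^2/m.\tag{9}$$

**The remaining mass.** Let $q_i=l_i/(1-\varepsilon_i)$, with $q_i=y$ if $\varepsilon_i=1$, and let $\phi_i=q_i/y-1$. Couple $p$ and $\rho$ through the same independent indicators $\zeta_i\sim\text{Bernoulli}(\varepsilon_i)$ of a draw from $h_i/\varepsilon_i$. An agent with $\zeta_i=0$ draws from $q_i$ under $p$ and from $y$ under $\rho$. There are at least $m/2$ such agents, except with probability at most $2\varepsilon/m$. Applying Lemma 1 conditionally gives
$$\tau(p,\rho)\le\frac{2\varepsilon}m+\frac8m\sum_i(1-\varepsilon_i)\|\phi_i\|^2+5\sqrt{\frac2m}\ \mathbb E\Big\|\sum_i(1-\zeta_i)\phi_i\Big\|.\tag{10}$$

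We have $(1-\varepsilon_i)\|\phi_i\|^2\le\sum_aq_i(a)l_i(a)/y(a)\le\Lambda$. Also $\sum_i(1-\varepsilon_i)\phi_i=0$, because $\sum_il_i=(m-\varepsilon)y$. The expectation in (10) thus equals
$$\mathbb E\Big\|\sum_i(\varepsilon_i-\zeta_i)\phi_i\Big\|\le2\sum_i\varepsilon_i(1-\varepsilon_i)\|\phi_i\|\le2\varepsilon\sqrt\Lambda.$$

In the middle sum of (10), an index with $\varepsilon_i>1/2$ contributes at most $2\Lambda\varepsilon_i$. For any other index, $q_i\le2\Lambda y$, so $\|\phi_i\|^2\le8\Lambda\,\mathsf h^2(q_i,y)$, where $\mathsf h^2(q,y)=\sum_a(\sqrt{q(a)}-\sqrt{y(a)})^2$. This squared Hellinger distance is at most the KL divergence and at most twice the total variation distance. The triangle inequality through $p_i$ and $\bar p$ gives
$$\mathsf h^2(q_i,y)\le3\big(2\varepsilon_i+\mathrm{KL}(p_i\|\bar p)+2\varepsilon/m\big).$$
The middle sum is therefore $O(\Lambda(I+\varepsilon))$.

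Since $\Lambda/m=\ell^{-2}$, (8) and (10) give $\tau(p,\rho)=O(I/\ell^2)$. Combining this with (8) and (9) proves the lemma. ∎

### C.2 Lower Bounds on $\beta_c$

Let $f:\mathcal A^m\to[0,\beta]$ be symmetric, and let $p$ be a maximizer of $F_f$ that is not i.i.d. For the law $p'$ of Lemma 2, optimality and (6) give $0<D(p)-D(p')\le\beta\tau(p,p')$. Hence $\beta\ge K(m,A)$, which is the nonasymptotic bound.

We record two further consequences of optimality. Comparison with $\bar p^m$ gives
$$0<I(p)\le\beta\tau(p).\tag{11}$$
Next, optimizing one factor shows that $p_i(a)\propto\exp\mathbb E_p[f\,|\,a_i=a]$. So $p_i$ has full support, and replacing it by $q$ decreases $F_f$ by exactly $\mathrm{KL}(q\|p_i)$. Since $F_f(p)\ge F_f(u^m)\ge0$ and $f\le\beta$,
$$\mathrm{KL}(q\|u)+\sum_{j\ne i}\mathrm{KL}(p_j\|u)\le\beta+\mathrm{KL}(q\|p_i)\quad\text{for all }i,q.\tag{12}$$
In particular, $D(p)\le\beta$.

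Suppose now that such examples exist along a sequence with $\min\{m,A\}\to\infty$ and $\beta\le(1-\eta)\Theta$, for a fixed $\eta>0$. Passing to a subsequence, assume $m/(A\ell)\to x\in[0,\infty]$.

**Some action must be avoided.** We claim that, uniformly in $i$,
$$\sum_{j\ne i}\mathrm{KL}(p_j\|u)\ge m/A-o(\Theta).\tag{13}$$
This is trivial if $x=0$. If $x>0$, then $\beta=O(m/A)$. Let $\theta=A\min_a\bar p(a)\in(0,1]$. By (11) and (7) with $B=A/\theta$,
$$\theta\le\frac{4\beta A}{m\log A}\to0.$$
The agents other than $i$ give the minimizing action average probability at most $2\theta/A$. By Jensen's inequality, the left side of (13) is at least $\frac{m-1}A\psi(2\theta)=(1-o(1))m/A$. This proves the claim.

If $x=\infty$, then $\Theta\sim m/A$, and (13) contradicts $D(p)\le\beta$.

**Some agent must specialize.** Let $x<\infty$. Then $I(p)\le\beta=O(\ell)$, so Lemma 3 and (11) give
$$1\le\big(1-e^{-\varepsilon_i}+o(1)\big)\,\beta/\ell,$$
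where $i$ maximizes $\varepsilon_i$. Thus $\varepsilon_i$ is bounded away from zero. Since $\varepsilon_i\le1$, we also obtain
$$\beta\ge\frac{e}{e-1}\,\ell-o(\ell).\tag{14}$$

Take $q=h_i/\varepsilon_i$ and $E=\operatorname{supp}h_i$. Then $\mathrm{KL}(q\|p_i)\le\log(1/\varepsilon_i)=O(1)$. Moreover, $\mathsf h^2(\bar p,u)\le\mathrm{KL}(\bar p\|u)\le\beta/m$, so
$$\sqrt{u(E)}\le\sqrt{\bar p(E)}+\mathsf h(\bar p,u)=O(\ell/\sqrt m).$$
Hence $\mathrm{KL}(q\|u)\ge\log(1/u(E))\ge\ell-o(\ell)$. Substituting into (12) and using (13) gives $\beta\ge\ell+m/A-o(\ell)$.

Together with (14), this yields $\beta\ge(1-o(1))\Theta$, a contradiction. Therefore $\liminf\beta_c/\Theta\ge1$.

### C.3 Upper Bounds on $\beta_c$

We reward a single volunteer, as in part of an example of Emmons et al. (2022, Section 2.1). Choose $\mathcal B\subset\mathcal A$ with $\max\{1,\lfloor A/m\rfloor\}$ elements, and put $r=u(\mathcal B)$. Then
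$$\frac1{2m}\le r\le\max\Big\{\frac1A,\frac1m\Big\}\le\frac12,\qquad mr\le\frac mA+1.$$
Let $f=\beta$ when exactly one action lies in $\mathcal B$, and $f=0$ otherwise. Let $p^\circ$ make agent 1 uniform on $\mathcal B$ and all other agents uniform on its complement. Then $F_f(p^\circ)=\beta-D(p^\circ)$, where
$$D(p^\circ)=\log\frac1r+(m-1)\log\frac1{1-r}.$$
An i.i.d. law $q^m$ with $z=mq(\mathcal B)$ succeeds with probability
$$z(1-z/m)^{m-1}\le\min\{(1-1/m)^{m-1},\ ze^{-z/2}\}.\tag{15}$$
It suffices to show that $p^\circ$ beats every i.i.d. law.

First take $\beta=8(m/A+\ell)$. By (15), $F_f(q^m)\le\beta/2$. On the other hand,
$$D(p^\circ)\le\log(2m)+2(\log2)(m/A+1)<\beta/2.$$
This proves the nonasymptotic bound.

Next take $\beta=(1+\eta)\Theta$ with $\eta>0$ fixed, and let $\min\{m,A\}\to\infty$. Then $r\to0$, so $D(p^\circ)\le\ell+mr+o(\Theta)$. If $z>\sqrt\ell$, the probability in (15) is $o(1)$, and
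$$F_f(p^\circ)-F_f(q^m)\ge\beta-\ell-m/A-o(\Theta)\ge\eta\Theta-o(\Theta).$$
If $z\le\sqrt\ell$, Jensen's inequality and $\psi(t)\ge1-2\sqrt t$ give
$$D(q^m)\ge mr\,\psi\big(z/(mr)\big)\ge mr-2\sqrt{zmr}=mr-o(\Theta).$$
The probability in (15) is at most $1/e+o(1)$, so
$$F_f(p^\circ)-F_f(q^m)\ge(1-1/e)\beta-\ell-o(\Theta)\ge\eta(1-1/e)\Theta-o(\Theta).$$
Both estimates are uniform in $q$ and eventually positive. Hence $\limsup\beta_c/\Theta\le1$. ∎

## D PROOF OF THEOREM 3

Write $K=K(N,A)$ and $b_0=J^c(\pi_0)$, and fix $0<\Gamma<\alpha(1-\gamma)^2K-1$.

**The exceptional budgets.** On $[b_0,\infty)$, the function $v$ is nondecreasing and, by compactness of $\Pi$, right-continuous. It is constant on $[1,\infty)$, and $v(1)-v(b_0)\le1+\alpha\mathcal D(\pi_0)$. Define
$$w(b)=\sup_{t\ge0}\{v(b+t)-\Gamma t\},\qquad E_\Gamma=\{b\ge b_0:w(b)>v(b)\}\subseteq[b_0,1].$$
The function $w$ is nondecreasing and $w(b)-\Gamma b$ is nonincreasing, so $w$ is Lipschitz. At a point of $E_\Gamma$, right-continuity of $v$ implies that $w(b)-\Gamma b$ is constant on a right neighborhood. Thus $w'=\Gamma$ almost everywhere on $E_\Gamma$, and
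$$\Gamma\,|E_\Gamma|\le w(1)-w(b_0)\le1+\alpha\mathcal D(\pi_0).\tag{16}$$

**Optimality of sharing.** Let $b\ge b_0$ lie outside $E_\Gamma$, and let $\pi$ solve (1). Make $\pi$ uniform at its unvisited states, which changes neither return nor cost. Since $w(b)=v(b)$, every $\pi'\in\Pi$ satisfies
$$J^r(\pi')-J^r(\pi)\le\Gamma\,|J^c(\pi')-J^c(\pi)|.\tag{17}$$

Let $Q^R$ and $Q^C$ be the unregularized action-value functions of $\pi$. They take values in $[0,1/(1-\gamma)]$. Because the game is common-state, they and $P(\cdot|s,a)$ are symmetric in $a$. Define
$$W(s)=\alpha\,\mathbb E_\pi\Big[\sum_t\gamma^tD(\pi(s_t))\,\Big|\,s_0=s\Big],\qquad \bar W=\max_sW(s).$$

Obtain $\pi'$ by replacing $\pi(s)$ with a product law $p$ at one visited state $s$. A shortest path to $s$ is unaffected, so $d^{\pi'}(s)>0$. The performance difference identity gives
$$J^r(\pi')-J^r(\pi)=d^{\pi'}(s)\big[(\mathbb E_p-\mathbb E_{\pi(s)})Q^R(s,\cdot)+\Delta\big],$$
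$$J^c(\pi')-J^c(\pi)=d^{\pi'}(s)\,(\mathbb E_p-\mathbb E_{\pi(s)})Q^C(s,\cdot),$$
where $\Delta=W(s)-\alpha D(p)-\gamma\,\mathbb E_pW(s')$. With $\tau=\tau(p,\pi(s))$, (6) and (17) imply
$$\Delta\le(1+\Gamma)\tau/(1-\gamma).\tag{18}$$

An unvisited state has $W\le\gamma\bar W$. Hence, if $\bar W>0$, it is attained at a visited state. Taking $p=u^N$ there gives $\Delta\ge(1-\gamma)\bar W$, so (18) yields $\bar W\le(1+\Gamma)/(1-\gamma)^2$.

At any visited state, the Bellman equation for $W$ and (6) give $\Delta\ge\alpha(D(\pi(s))-D(p))-\gamma\bar W\tau$. Combining this with (18) and the bound on $\bar W$,
$$\alpha\big(D(\pi(s))-D(p)\big)\le\frac{(1+\Gamma)\,\tau}{(1-\gamma)^2}.$$
If $\pi(s)$ were not i.i.d., Lemma 2 would give $\alpha K\le(1+\Gamma)/(1-\gamma)^2$, contrary to the choice of $\Gamma$. So $\pi$ is shared.

Finally, intersect the sets $E_\Gamma$ along a sequence $\Gamma\uparrow\alpha(1-\gamma)^2K-1$. The conclusion holds outside this intersection, and (16) gives the stated bound on its measure. ∎
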